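# Lifelong Optimization with Biconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lifelong optimization problem of Wu, Wang and Lu, $K$ tasks share one representation, and each task has its own predictor. Their regret bounds show that convexity in either part removes the dependence on its dimension, provided the other part ranges over a finite set. We ask what happens when the loss is convex in each part separately and neither set is finite. We determine the minimax regret up to logarithmic factors for all dimensions, Lipschitz constants, numbers of tasks and horizons. For high-dimensional representations, $d$-dimensional predictors, unit Lipschitz constants and a long horizon $T$, it is
$$\sqrt{KT}+K^{1/4}\sqrt{dT},$$
whereas earlier methods give $\sqrt{KdT}$. Thus the dimension of the predictors cannot be removed, but its cost is shared among the tasks, even though the predictors are not.

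## 1 Introduction

A learner that meets many related tasks should not have to start afresh on each one. A common model of relatedness splits a decision into a representation $g$, which serves all tasks, and a predictor $h$, which serves only one. The loss is rarely convex in the pair $(g,h)$, because the two parts are composed. It is often convex in each part when the other is held fixed, as with linear feature maps and dictionaries. Such a loss is called *biconvex*.

Alquier et al. (2017) studied lifelong learning when both tasks and samples arrive online. Wu, Wang and Lu (2019) formulated the version used here, in which regret over $T$ steps is measured against one fixed representation together with the best predictor for each of the $K$ tasks. Suppose the sets $\mathcal G$ of representations and $\mathcal H$ of predictors have unit diameter, and the losses are $a$-Lipschitz in $g$ and $b$-Lipschitz in $h$. Online gradient descent (Zinkevich, 2003) would learn a convex representation alone, or the $K$ convex predictors alone, with regret of order
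$$A=a\sqrt T\qquad\text{or}\qquad B=b\sqrt{KT},$$
respectively. For losses in $[0,1]$ and full information, the results of Wu et al. fill three cells of the following table.

| | finite $\mathcal H$ | convex in $h$ |
|---|---|---|
| **finite $\mathcal G$** | $\sqrt{T\log\lvert\mathcal G\rvert}+\sqrt{KT\log\lvert\mathcal H\rvert}$ | $\sqrt{T\log\lvert\mathcal G\rvert}+B$ |
| **convex in $g$** | $A+\sqrt{KT\log\lvert\mathcal H\rvert}$ | ? |

In each of these cells the costs of the two parts add, which suggests $A+B$ for the fourth. The available bounds are much larger. For $\mathcal G\subseteq\mathbb R^n$ and $\mathcal H\subseteq\mathbb R^d$, Wu et al. obtain $\tilde{\mathcal O}(\sqrt{nT}+\sqrt{KdT})$ from Lipschitz continuity alone, with $a,b$ constant. Discretizing just one set and using the table improves this to
$$\tilde{\mathcal O}\Big(\sqrt{KT}+\sqrt{\min\{n,Kd\}\,T}\Big).\tag{1}$$
Better bounds are known under further structure, such as linear prediction or a convex surrogate for the shared parameter (Cavallanti et al., 2010; Denevi et al., 2019; Khodak et al., 2019). For general biconvex losses we know of no improvement on (1), and of no work asking for the right rate.

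We show that neither $A+B$ nor (1) is the answer. When $n\ge Kd$ and $T$ is large, the minimax regret is, up to logarithmic factors,
$$A+B+\sqrt{d\,AB}.$$
The full formula, which covers every $n,d,K,T,a,b$, appears in Section 4. For $a=b=1$ it has three consequences, again up to logarithmic factors.

- A single long task has regret $\sqrt{\min\{n,d\}\,T}$, so biconvexity does not give a dimension-free bound.
- Over $K$ tasks, the dimension-dependent term is at most $K^{1/4}\sqrt{dT}$, however large $n$ is. Once $K\ge d^2$, the rate is the same as if the best representation were known.
- The average regret is small as soon as $T\gg K+d$, whereas (1) needs $T\gg Kd$ for large $n$. For example, with $d$ tasks of length $d$ and $n\ge d^2$, the bound (1) is trivial and the true rate is $T^{5/6}$.

In Section 3 we prove the upper bound when the instance is drawn from a known prior. The main tool is a hierarchy of side information about the best representation. We show that about $d/\delta^2$ bits, *in total over all tasks*, suffice to keep the current best predictor from shifting the posterior mean of the representation by more than about $\delta$. In Section 4 we transfer the bound to the adversarial setting and prove the matching lower bound. Like the algorithms of Wu et al. for infinite $\mathcal G$, ours is not computationally efficient.

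Several ingredients come from earlier work. The reduction to a Bayesian problem follows Abernethy et al. (2009) and Bubeck et al. (2015). Charging regret to information is due to Russo and Van Roy (2016). It has been combined with quantization by Dong and Van Roy (2018) and with chaining by Gouverneur et al. (2024); see also Asadi et al. (2018). Our hierarchy is built by an energy increment argument in the style of Frieze and Kannan (1999), and is related to the low-entropy decompositions of Eldan (2020). Carmon et al. (2023) split a convex loss into a linear part and a nonnegative remainder whose mean controls its variance, and we extend that idea to remainders that can be negative. Paying for variance by sometimes making a safe decision resembles the use of abstention by Neu and Zhivotovskiy (2020). Our lower bound uses the maximum of hinge functions over a code from Feldman (2016).

## 2 Preliminaries

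As an example, let $g$ be a matrix that extracts features from an input $x$, and let $h$ be a linear predictor on those features. For convex $\varphi$, the loss $\varphi(\langle h,gx\rangle)$ is biconvex. We allow all biconvex Lipschitz losses, whether or not they have this form.

Formally, let $\mathcal G\subseteq\mathbb R^n$ and $\mathcal H\subseteq\mathbb R^d$ be nonempty compact convex sets of Euclidean diameter at most $1$, and let $a,b>0$. Other diameters can be absorbed into $a$ and $b$. A loss $\ell:\mathcal G\times\mathcal H\to\mathbb R$ is *admissible* if every $\ell(\cdot,h)$ is convex and $a$-Lipschitz and every $\ell(g,\cdot)$ is convex and $b$-Lipschitz. Such a loss varies by at most $a+b$, and we make no other assumption on its range. At each point we fix partial subgradients $\nabla_g\ell$ and $\nabla_h\ell$ of norms at most $a$ and $b$, and write $\nabla\ell=(\nabla_g\ell,\nabla_h\ell)$. These exist because a convex Lipschitz function has a convex extension to the whole space with the same Lipschitz constant.

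The $T$ steps are divided into $K\le T$ consecutive tasks of arbitrary lengths, and $k(t)$ denotes the task containing step $t$. The learner knows $\mathcal G,\mathcal H,a,b,K,T$. At step $t$ it is told $k(t)$, chooses $(g_t,h_t)$, and then sees the whole admissible loss $\ell_t$. Its regret is
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(g_t,h_t)-\min_{g^*,h^*_1,\dots,h^*_K}\sum_{t=1}^T\ell_t(g^*,h^*_{k(t)})\Big].$$

Our bounds involve $A$, $B$ and an interaction term $\Gamma$. With $p=\min\{n,d\}$ and $q=\min\{n,Kd\}$, it is
$$\Gamma=\min\Big\{aT,\ \ bT,\ \ (a^2b\,p\,T^2)^{1/3},\ \ \sqrt{abT}\,(pq)^{1/4}\Big\}.\tag{2}$$
Both proofs reach $\Gamma$ through a range of scales. Let $J=\lfloor\log_4(q/p)\rfloor$, so that $0\le J\le\log_4K$. For $0\le j\le J$, let
$$\delta_j=2^{-j},\qquad \epsilon_j=\min\{a\delta_j,b\},\qquad X_j=\sqrt{ab\,p\,T\,2^j}.$$
The following calculation is in Appendix A.

**Lemma 2.1.** $\ \Gamma/\sqrt2\le\max_{0\le j\le J}\min\{X_j,T\epsilon_j\}\le\Gamma$.

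We fix $(1/T)$-nets $\mathcal N_G\subseteq\mathcal G$ and $\mathcal N_H\subseteq\mathcal H$ of sizes at most $(3T)^n$ and $(3T)^d$, and put $\kappa=\ln(3T)>1$. We write $\mathrm H$ and $\mathrm I$ for entropy and mutual information in nats, and $x_\pm=\max\{\pm x,0\}$. A partition of a probability space is identified with its random cell, and $\vee$ denotes common refinement.

## 3 Bayesian Setting

A *scenario* consists of a division into tasks, a sequence of admissible losses, and a comparator $g^*\in\mathcal N_G$, $h^*_1,\dots,h^*_K\in\mathcal N_H$. In this section the scenario is drawn from a known prior of finite support, with arbitrary dependence among its parts. The Bayesian regret is the learner's expected total loss minus that of the comparator.

Two simple strategies show the difficulty. Playing the posterior mean of $(g^*,h^*_{k(t)})$ works for jointly convex losses, but for biconvex ones it fails when the two parts are correlated. Sampling $h^*_{k(t)}$ from its posterior respects the correlation, but pays for about $d$ bits in every task. We interpolate between the two by sampling only enough information to make the remaining correlation weak.

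### 3.1 A hierarchy of side information

Let $\theta=1/(T|\mathcal N_H|)$. A partition of the scenarios is *$\delta$-tame* if, for every cell $C$ and every $u$ with $\|u\|\le1$,
$$\Pr\big[\langle u,\,g^*-\mathbb E[g^*\mid C]\rangle>\delta\ \big|\ C\big]\le\theta.\tag{3}$$
Every partition is $1$-tame.

For $1\le t\le T+1$, let $\mathcal F_{t,0}$ be the partition generated by the history $\ell_1,\dots,\ell_{t-1},k(1),\dots,k(t)$, where $k(T+1)=k(T)$. Let $\mathcal F_{0,j}$ be trivial for $0\le j\le J$. For $t=1,\dots,T+1$ and $j=1,\dots,J$, construct $\mathcal F_{t,j}$ by starting from
$$\mathcal E_{t,j}=\mathcal F_{t-1,j}\vee\mathcal F_{t,j-1}.$$
While some cell $C$ and vector $u$ violate (3) with $\delta=\delta_j$, split $C$ into the event in (3) and its complement. Both pieces are nonempty, so the process stops at a $\delta_j$-tame partition.

Finally, for $0\le t\le T+1$, let $\mathcal F_{t,J+1}=\mathcal F_{t,J}\vee W$, where
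$$W=g^*\ \text{ if } n\le Kd,\qquad W=(h_1^*,\dots,h_K^*)\ \text{ otherwise.}$$
The partitions become finer as either index grows. The learner can compute all of them from the prior, although it observes only the cell of $\mathcal F_{t,0}$. The next lemma, proved in Appendix B.1, bounds what the losses reveal about each level over the whole horizon.

**Lemma 3.1.** *For $0\le j\le J$,* $\ \sum_{t=1}^T\mathrm I(\mathcal F_{t,j+1};\ell_t\mid\mathcal F_{t,0})\le12\,\kappa\,p\,4^j$.

### 3.2 Sampling from the hierarchy

For $0\le j\le J+1$, define the posterior means
$$x_{t,j}=(g_{t,j},h_{t,j})=\mathbb E\big[(g^*,h^*_{k(t)})\mid\mathcal F_{t,j}\big].$$
Let $\xi_{t,j}$ be the point of $\mathcal N_H$ nearest to $h_{t,j}$, with ties broken in a fixed way, and let
$$y_{t,j}=\big(\mathbb E[g^*\mid\mathcal F_{t,0},\xi_{t,j}],\ \xi_{t,j}\big).$$
Thus $y_{t,j}$ keeps the predictor suggested by level $j$ and averages the representation over everything else. This averaging gives the correct dependence on $a$ when $a\gg b$.

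The numbers $w_j=\sqrt\kappa\,X_j/(T\epsilon_j)$ increase with $j$. Let $L\le J+1$ be the number of indices $j\in\{0,\dots,J\}$ with $w_j\le1$.

**Algorithm.** At step $t$, draw a level $i\in\{0,\dots,L\}$ with $\Pr[i\le j]=w_j$ for each $j<L$. Independently, draw a fictitious scenario from the posterior given the history. Play the value of $y_{t,i}$ in that scenario.

We prove the following guarantee in Appendix B.3.

**Theorem 3.2.** *For every prior of finite support, this algorithm has Bayesian regret* $\mathcal O\big((A+B)\log(2K)+\Gamma\sqrt{\log(3T)}\big)$.

Here and below, the hidden constants are absolute.

## 4 Adversarial Setting

### 4.1 Arbitrary convex sets

Since Theorem 3.2 is uniform over priors, the minimax theorem converts it into a worst-case bound once the game is made finite. Adding a constant to a loss does not change the regret, so we may assume that all losses vanish at one fixed point. By the Arzelà–Ascoli theorem, some finite set $\mathcal L$ of admissible losses approximates all of these within $(a+b)/T$ in the supremum norm.

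**Algorithm.** Consider the following finite zero-sum game. One player chooses a map from histories to $\mathcal N_G\times\mathcal N_H$. The other chooses a scenario with losses in $\mathcal L$. The first pays its total loss minus that of the comparator. Follow an optimal mixed strategy for the first player, rounding each observed loss to $\mathcal L$.

The proof of the next theorem is in Appendix C.1.

**Theorem 4.1.** *For admissible losses and arbitrary task lengths, this algorithm has regret*
$$\mathcal O\Big((A+B)\log(2K)+\Gamma\sqrt{\log(3T)}\Big).$$

**Remark.** Since $p\le d$ and $q\le Kd$, we always have $\Gamma\le\sqrt{dAB}$ and $\Gamma\le(a^2bdT^2)^{1/3}$. Neither bound depends on $n$, and the second does not depend on $K$.

### 4.2 Euclidean balls

We now show that the interaction term is necessary. The idea is easiest to see with $a=b=1$ and $n\ge Kd$. Give each task its own block of $d$ coordinates of $g$. The blocks share a unit norm, so each can be coupled to its predictor with strength about $K^{-1/2}$. That coupling keeps the learner from gaining by averaging among $2^{\Omega(d)}$ nearly orthogonal predictors, as long as their losses are nonzero with frequency about $K^{-1/2}$. Each task then contains an experts problem with regret about $\sqrt{d\,K^{-1/2}\,T/K}$, and the total is $K^{1/4}\sqrt{dT}$. Appendix C.2 gives the construction for all parameters.

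**Theorem 4.2.** *Let $\mathcal G$ and $\mathcal H$ be Euclidean balls of diameter $1$. Every algorithm has regret $\Omega(A+B+\Gamma)$ on some fixed sequence of admissible losses. This holds even if the task lengths are known and differ by at most one.*

The two theorems fill the last cell of the table.

**Corollary 4.3.** *On Euclidean balls of diameter $1$, the minimax regret is $A+B+\Gamma$ up to a factor of $\mathcal O(\log(2K)+\sqrt{\log(3T)})$. In particular, for $a=b=1$ and $n\ge Kd$, it is, up to this factor,*
$$\sqrt{KT}+\begin{cases}T,&T\le d,\\ d^{1/3}T^{2/3},&d\le T\le dK^{3/2},\\ K^{1/4}\sqrt{dT},&T\ge dK^{3/2}.\end{cases}$$

## A Proof of Lemma 2.1

For every $j\le J$, we have $T\epsilon_j\le\min\{aT,bT\}$ and $X_j\le X_J\le\sqrt{abT}(pq)^{1/4}$. Also
$$\min\{X_j,T\epsilon_j\}^3\le X_j^2\cdot aT2^{-j}=a^2bpT^2.$$
This proves the upper bound.

For the lower bound, take the largest $j\in\{0,\dots,J\}$ with $aT2^{-j}\ge\Gamma$. Then $T\epsilon_j\ge\Gamma$. If $j=J$, then $2^j>\frac12\sqrt{q/p}$, so $X_j^2\ge\frac12abT\sqrt{pq}\ge\Gamma^2/2$. Otherwise $2^j>aT/(2\Gamma)$, so $X_j^2\ge a^2bpT^2/(2\Gamma)\ge\Gamma^2/2$. ∎

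## B Proofs in Section 3

### B.1 Proof of Lemma 3.1

We first bound the entropy created by splitting at a level $1\le i\le J$. Such a level exists only if $p=d$, and then $\ln(e/\theta)\le(d+1)\kappa\le2p\kappa$.

Define the energy of a partition $\mathcal F$ as $\mathbb E\|\mathbb E[g^*\mid\mathcal F]-\mathbb Eg^*\|^2$. It lies in $[0,1]$ and does not decrease under refinement. Suppose that a split removes the event $C'$ from a cell $C$, and let $\pi=\Pr[C'\mid C]>\theta$. The energy grows by at least
$$\Pr[C']\,\big\|\mathbb E[g^*\mid C']-\mathbb E[g^*\mid C]\big\|^2\ge\Pr[C']\,\delta_i^2.$$
The entropy grows by $\Pr[C]$ times the binary entropy of $\pi$, and this is at most
$$\Pr[C]\,\pi\ln(e/\pi)\le2p\kappa\Pr[C'].$$
Since $\mathcal E_{t,i}$ refines $\mathcal F_{t-1,i}$, the energy gains at level $i$ sum to at most $1$ over all $t$. Hence
$$\sum_{t=1}^{T+1}\mathrm H(\mathcal F_{t,i}\mid\mathcal E_{t,i})\le2p\kappa\,4^i.\tag{4}$$

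Now let $m=j+1$ and $\Phi_t=\mathrm H(\mathcal F_{t,m}\mid\mathcal F_{t,0})$. For $0\le t\le T$, the chain rule gives
$$\Phi_{t+1}=\mathrm H(\mathcal F_{t,m}\mid\mathcal F_{t+1,0})+\sum_{i=1}^m\mathrm H(\mathcal F_{t+1,i}\mid\mathcal F_{t,m}\vee\mathcal F_{t+1,i-1}).$$
The first term is at most $\Phi_0$ for $t=0$, and at most $\Phi_t-\mathrm I(\mathcal F_{t,m};\ell_t\mid\mathcal F_{t,0})$ for $t\ge1$. The $i$-th summand is at most $\mathrm H(\mathcal F_{t+1,i}\mid\mathcal E_{t+1,i})$ for $i\le J$, and is zero for $i=J+1$. Summing over $t$ and using (4),
$$\sum_{t=1}^T\mathrm I(\mathcal F_{t,m};\ell_t\mid\mathcal F_{t,0})\le\Phi_0+\tfrac83\,p\kappa\,4^{\min\{m,J\}}.$$
If $j<J$, then $\Phi_0=0$. If $j=J$, then $\Phi_0=\mathrm H(W)\le q\kappa\le p\kappa4^{J+1}$. In both cases the right side is at most $12p\kappa4^j$. ∎

### B.2 Auxiliary lemmas

Tameness concerns fixed directions. The first lemma extends it to directions that depend on a predictor.

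**Lemma B.1.** *Let $\mathcal F$ be $\delta$-tame, let $\mathcal F'$ refine $\mathcal F$, and put $\bar g=\mathbb E[g^*\mid\mathcal F]$ and $g'=\mathbb E[g^*\mid\mathcal F']$. Let $\xi$ be any random variable with values in $\mathcal N_H$, and let $U$ be determined by $(\mathcal F,\xi)$ with $\|U\|\le a$. Then*
$$\mathbb E\big[(\langle U,g'-\bar g\rangle-a\delta)_+\mid\mathcal F\big]\le a/T.$$
*If $\mathcal F'=\mathcal F\vee\xi$, then also* $\mathbb E[(a\|g'-\bar g\|-a\delta)_+\mid\mathcal F]\le a/T$.

*Proof.* Fix a cell $C$. For a fixed $u$ with $\|u\|\le a$, Jensen's inequality, (3) and $\|g^*-\bar g\|\le1$ give
$$\mathbb E[(\langle u,g'-\bar g\rangle-a\delta)_+\mid C]\le\mathbb E[(\langle u,g^*-\bar g\rangle-a\delta)_+\mid C]\le a\theta.$$
On $C$, the vector $U$ takes at most $|\mathcal N_H|$ values. Summing over them proves the first claim. For the second, take $U$ of length $a$ in the direction of $g'-\bar g$. ∎

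The next lemma controls all the linear terms.

**Lemma B.2.** *For $0\le j\le J+1$, we have $a\sum_t\mathbb E\|g_{t+1,j}-g_{t,j}\|\le A$. Moreover, if $U_t,V_t$ are determined by $\mathcal F_{t+1,j}$, with $\|U_t\|\le a$ and $\|V_t\|\le b$, then*
$$\Big|\sum_t\mathbb E\langle U_t,g^*-g_{t,j}\rangle\Big|\le A,\qquad\Big|\sum_t\mathbb E\langle V_t,h^*_{k(t)}-h_{t,j}\rangle\Big|\le B.$$

*Proof.* The sequence $(g_{t,j})_t$ is a martingale in a set of diameter at most $1$, so $\sum_t\mathbb E\|g_{t+1,j}-g_{t,j}\|^2\le1$. Cauchy–Schwarz gives the first claim. Conditioning on $\mathcal F_{t+1,j}$ replaces $g^*$ by $g_{t+1,j}$, which gives the bound for $U_t$.

For $V_t$, let $\Delta_t^k=\mathbb E[h_k^*\mid\mathcal F_{t+1,j}]-\mathbb E[h_k^*\mid\mathcal F_{t,j}]$. Since $\mathcal F_{t,0}$ determines $k(t)$, the $t$-th summand equals $\mathbb E\langle V_t,\Delta_t^{k(t)}\rangle$. Finally,
$$\sum_t\mathbb E\|\Delta_t^{k(t)}\|^2\le\sum_k\sum_t\mathbb E\|\Delta_t^k\|^2\le K,$$
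and Cauchy–Schwarz applies again. ∎

For an admissible $\ell$ and $0\le j\le J$, define the remainder
$$r_{t,j}(\ell)=\ell(x_{t,j+1})-\ell(x_{t,j})-\langle\nabla\ell(x_{t,j}),\,x_{t,j+1}-x_{t,j}\rangle.$$
Its truncation is $\bar r_{t,j}(\ell)=\min\{r_{t,j}(\ell),M_j\}$, where $M_j=3(a\delta_j+b)$. Put $\tau=(a+b)/T$. The following lemma says that the remainders are nearly nonnegative, and that the learner pays only for their truncations.

**Lemma B.3.** *Fix $t$, a cell of $\mathcal F_{t,0}$, and a nonrandom admissible $\ell$. Drop $t$ and $\ell$ from the notation, and let $\mathbb E$ be conditional on the cell. Then:*

*(i) for $0\le j\le J$, we have $r_j\ge-2b$ and $\mathbb E(r_j)_-\le2\epsilon_j+2\tau$;*

*(ii) for $0\le i\le J+1$, we have $\mathbb E\,\ell(y_i)\le\ell(x_0)+\sum_{j<i}\mathbb E\,\bar r_j+(3i+1)\tau$.*

*Proof.* Write $(u_j,v_j)=\nabla\ell(x_j)$.

(i) Convexity in $g$ gives
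$$r_j\ge\ell(g_{j+1},h_{j+1})-\ell(g_{j+1},h_j)-\langle v_j,h_{j+1}-h_j\rangle\ge-2b.$$
Alternatively, use convexity in $h$, round $h_{j+1}$ to $\xi_{j+1}$, and then use convexity in $g$:
$$\begin{aligned}r_j&\ge\ell(g_{j+1},h_{j+1})-\ell(g_j,h_{j+1})-\langle u_j,g_{j+1}-g_j\rangle\\&\ge\langle\nabla_g\ell(g_j,\xi_{j+1}),g_{j+1}-g_j\rangle-\langle u_j,g_{j+1}-g_j\rangle-2b/T.\end{aligned}$$
Apply Lemma B.1 to $\mathcal F_j$, once with $U=-\nabla_g\ell(g_j,\xi_{j+1})$ and once with $U=u_j$. This yields $\mathbb E(r_j)_-\le2a\delta_j+2\tau$. The two bounds together prove (i).

(ii) Let $\xi=\xi_i$, and for $j\le i$ let $\gamma_j=\mathbb E[g^*\mid\mathcal F_j,\xi]$. Then $y_i=(\gamma_0,\xi)$, and $\gamma_i=g_i$ because $\mathcal F_i$ determines $\xi$. For $j<i$, put $z_j=\nabla_g\ell(\gamma_j,\xi)$ and
$$\beta_j=\ell(\gamma_{j+1},\xi)-\ell(\gamma_j,\xi)-\langle z_j,\gamma_{j+1}-\gamma_j\rangle\ge0.$$
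The linear terms in $\beta_j$ and $r_j$ have mean zero, so
$$\sum_{j<i}\mathbb E\beta_j=\mathbb E\ell(g_i,\xi)-\mathbb E\ell(y_i),\qquad\sum_{j<i}\mathbb Er_j=\mathbb E\ell(x_i)-\ell(x_0).$$
Since $\ell(g_i,\xi)\le\ell(x_i)+\tau$, it follows that
$$\mathbb E\ell(y_i)\le\ell(x_0)+\sum_{j<i}\mathbb E(r_j-\beta_j)+\tau.\tag{5}$$

Next we bound $r_j$ from above. Using the Lipschitz condition in $h$, and then the Lipschitz condition and convexity in $g$,
$$\begin{aligned}r_j&\le3b+\ell(g_{j+1},\xi)-\ell(g_j,\xi)-\langle u_j,g_{j+1}-g_j\rangle\\&\le3b+\beta_j+a\|\gamma_{j+1}-g_{j+1}\|+\langle z_j,\gamma_{j+1}-g_j\rangle+\langle-u_j,g_{j+1}-g_j\rangle.\end{aligned}$$
Each of the last three terms, say $Z$, satisfies $\mathbb E(Z-a\delta_j)_+\le a/T$. For the two inner products, this is Lemma B.1 applied to $\mathcal F_j$. The norm vanishes if $j+1=i$. Otherwise $j+1\le J$, and the second claim of Lemma B.1 applies to $\mathcal F_{j+1}$, with $\delta_{j+1}\le\delta_j$. Therefore
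$$\mathbb E(r_j-\bar r_j)=\mathbb E(r_j-M_j)_+\le\mathbb E\beta_j+3\tau.$$
Substituting into (5) proves (ii). ∎

The last lemma compares level $L$ with the comparator.

**Lemma B.4.** *The sum $\sum_t\mathbb E[\ell_t(x_{t,L})-\ell_t(g^*,h^*_{k(t)})]$ is at most $A+B$ if $L=J+1$, and at most $A+B+a+T\epsilon_L$ if $L\le J$.*

*Proof.* Write $h^*=h^*_{k(t)}$ and $(u_t,v_t)=\nabla\ell_t(x_{t,L})$. The latter is determined by $\mathcal F_{t+1,L}$.

If $L=J+1$, then $g_{t,L}=g^*$ or $h_{t,L}=h^*$. Convexity in the other argument and Lemma B.2 give the claim.

Now let $L\le J$. First,
$$\ell_t(g^*,h^*)\ge\ell_t(g^*,h_{t,L})-b\ge\ell_t(x_{t,L})+\langle u_t,g^*-g_{t,L}\rangle-b,$$
so Lemma B.2 bounds the sum by $A+bT$. Second, let $U_t=\nabla_g\ell_t(g_{t,L},h^*)$. Convexity in $g$ and then in $h$ gives
$$\ell_t(g^*,h^*)\ge\ell_t(x_{t,L})+\langle v_t,h^*-h_{t,L}\rangle+\langle U_t,g_{t+1,L}-g_{t,L}\rangle+\langle U_t,g^*-g_{t+1,L}\rangle.$$
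By Lemma B.2, the first two inner products have expected total at least $-B-A$. The vector $U_t$ is determined by $h^*\in\mathcal N_H$ and the $\delta_L$-tame partition $\mathcal F_{t+1,L}$. So Lemma B.1, with $U=-U_t$ and $g'=g^*$, shows that the third has mean at least $-a\delta_L-a/T$. The sum is thus also at most $A+B+a+a\delta_LT$. ∎

### B.3 Proof of Theorem 3.2

Conditionally on $\mathcal F_{t,0}$, let $\ell'_t$ be a copy of $\ell_t$ that is independent of the scenario. The true and fictitious scenarios are conditionally independent and identically distributed. Hence the learner's expected loss when it uses level $i$ is $\mathbb E\,\ell'_t(y_{t,i})$. Since $\Pr[i>j]=1-w_j$, Lemma B.3(ii) gives
$$\mathbb E\,\ell_t(g_t,h_t)\le\mathbb E\,\ell_t(x_{t,0})+\sum_{j<L}(1-w_j)\,\mathbb E\,\bar r_{t,j}(\ell'_t)+(3L+1)\tau.\tag{6}$$

We now replace $\ell'_t$ by $\ell_t$. Fix $j<L$, condition on a cell of $\mathcal F_{t,0}$, and abbreviate $\bar r=\bar r_{t,j}$ and $\eta=w_j/M_j$. The value $\bar r(\ell)$ depends only on $\ell$ and the cell of $\mathcal F_{t,j+1}$. Let $I$ be the relative entropy of the law of $(\ell_t,\mathcal F_{t,j+1})$ with respect to that of $(\ell_t',\mathcal F_{t,j+1})$. Its average over cells is $\mathrm I(\mathcal F_{t,j+1};\ell_t\mid\mathcal F_{t,0})$.

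By Lemma B.3(i), $|\bar r|\le M_j$. Hence $|\eta\bar r|\le1$ and $\bar r^2\le M_j(\bar r+2\bar r_-)$. We use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$, the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$, and Lemma B.3(i) once more:
$$\begin{aligned}-\eta\,\mathbb E\bar r(\ell_t)&\le I+\ln\mathbb E\,e^{-\eta\bar r(\ell'_t)}\\&\le I-\eta\,\mathbb E\bar r(\ell'_t)+\eta w_j\big(\mathbb E\bar r(\ell'_t)+4\epsilon_j+4\tau\big).\end{aligned}$$
Rearranging, using $\bar r\le r$ and averaging over cells, we get
$$(1-w_j)\,\mathbb E\bar r_{t,j}(\ell'_t)\le\mathbb Er_{t,j}(\ell_t)+4w_j\epsilon_j+4\tau+\frac{M_j}{w_j}\,\mathrm I(\mathcal F_{t,j+1};\ell_t\mid\mathcal F_{t,0}).\tag{7}$$

Sum (7) over $t$. The second term on the right contributes $4w_jT\epsilon_j=4\sqrt\kappa X_j$. By Lemma 3.1 and $M_j\epsilon_j\le6ab2^{-j}$, the last term contributes at most
$$\frac{M_jT\epsilon_j}{\sqrt\kappa X_j}\cdot12\kappa p4^j\le72\sqrt\kappa\,X_j.$$

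The remainders telescope:
$$\ell_t(x_{t,0})+\sum_{j<L}r_{t,j}(\ell_t)=\ell_t(x_{t,L})-\sum_{j<L}\langle\nabla\ell_t(x_{t,j}),x_{t,j+1}-x_{t,j}\rangle.$$
With $x_t^*=(g^*,h^*_{k(t)})$, write $x_{t,j+1}-x_{t,j}=(x_t^*-x_{t,j})-(x_t^*-x_{t,j+1})$. The vector $\nabla\ell_t(x_{t,j})$ is determined by $\mathcal F_{t+1,j}$, and hence by $\mathcal F_{t+1,j+1}$. So for each $j$, Lemma B.2 bounds the expected total of these inner products by $2(A+B)$ in absolute value.

Combining these estimates with (6) and Lemma B.4, the Bayesian regret is at most
$$(2L+1)(A+B)+(7L+2)(a+b)+76\sqrt\kappa\sum_{j<L}X_j+\mathbb 1\{L\le J\}\,T\epsilon_L.$$
The first two terms are $\mathcal O((A+B)\log(2K))$, because $L\le1+\log_4K$ and $a+b\le A+B$.

If $L\ge1$, then $w_{L-1}\le1$ implies $X_{L-1}\le T\epsilon_{L-1}$. Lemma 2.1 then gives $\sum_{j<L}X_j\le4X_{L-1}\le4\Gamma$. If $L\le J$, then $w_L>1$ implies $T\epsilon_L\le\sqrt\kappa\min\{X_L,T\epsilon_L\}\le\sqrt\kappa\,\Gamma$. ∎

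## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

Let $R$ be the bound of Theorem 3.2. A mixed strategy of the second player is a prior of finite support. Against it, the algorithm of Section 3, with its decisions rounded to the nets, pays at most $R+(a+b)$. By von Neumann's minimax theorem, an optimal mixed strategy of the first player pays at most $R+(a+b)$ in expectation against every scenario of the finite game.

For an arbitrary admissible sequence, rounding the losses changes the regret by at most $2(a+b)$. Rounding the comparator changes it by at most $a+b$. The regret is therefore at most $R+4(a+b)$. ∎

### C.2 Proof of Theorem 4.2

We work on balls of radius $1$ centered at the origin, with biconvex losses that are $5a$-Lipschitz in $g$ and $5b$-Lipschitz in $h$. Replacing such a loss $\ell$ by $\ell(2g,2h)/10$ gives an admissible loss on balls of diameter $1$ and divides the regret by $10$. Every task has length at least $\lfloor T/K\rfloor\ge T/(2K)$. We use random losses drawn independently of the learner, so a lower bound in expectation implies one for some fixed sequence.

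We need one moment estimate. Let $D$ be a sum of independent symmetric $\{0,\pm1\}$-valued variables, with $\mathbb ED^2=s^2>0$. Then $\mathbb ED^4\le s^2+3s^4$, and Hölder's inequality gives
$$\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\tfrac12\min\{s^2,s\}.\tag{8}$$

**The terms $A$ and $B$.** Let $\sigma_t$ be independent uniform signs. If $\ell_t$ is $a\sigma_t$ times the first coordinate of $g$, the learner has expected loss zero, and (8) gives regret at least $A/2$. If $\ell_t$ is $b\sigma_t$ times the first coordinate of $h$, the same argument in each task gives regret at least $B/\sqrt8$.

By Lemma 2.1, it remains to force regret $\Omega(\min\{X_j,T\epsilon_j\})$ for each fixed $0\le j\le J$.

**A code.** Take a maximal subset of $\{\pm p^{-1/2}\}^p$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point has inner product above $1/2$ with at most an $e^{-p/8}$ fraction of the cube. The subset thus has at least $e^{p/8}$ points, and in particular at least two. Rounding its size down to a power of two gives unit vectors
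$$V=\{v_c:c\in\{\pm1\}^\nu\},\qquad \nu\ge p/12,$$
with pairwise inner products at most $1/2$. For $S\subseteq V$, define the convex $2$-Lipschitz function
$$\psi_S(x)=\max_{v\in S}\,(2\langle v,x\rangle-1)_+,$$
with $\psi_\emptyset=0$. For $v\in V$, we have $\psi_S(v)=\mathbb 1\{v\in S\}$.

**The losses.** Put
$$m=4^j,\qquad\alpha=a/\sqrt m,\qquad\epsilon=\min\{\alpha,b\}=\epsilon_j,\qquad\mu=\max\{\alpha,b\}.$$
Then $m\le K$ and $mp\le n$. Group the tasks into $m$ consecutive epochs of at least $\lfloor K/m\rfloor$ tasks each, so that every epoch has at least $T/(4m)$ steps. Give each epoch its own block of $p$ coordinates of $g$.

Within an epoch, let $z$ be $\sqrt m$ times its block of $g$, and let $h'$ consist of the first $p$ coordinates of $h$. Set $(x,y)=(z,h')$ if $\alpha\ge b$, and $(x,y)=(h',z)$ otherwise. Define
$$\phi=\max\big\{1-\langle z,h'\rangle,\ 3(\|z\|-1)\big\}+2\,\mathrm{dist}(y,\mathrm{conv}\,V),\qquad\ell_t=\epsilon\,\phi+\mu\,\psi_{S_t}(x).$$
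The sets $S_t$ are independent. With probability $\epsilon/\mu$, we draw $(i,\sigma)$ uniformly from $\{1,\dots,\nu\}\times\{\pm1\}$ and let $S_t=\{v_c:c_i=\sigma\}$. Otherwise $S_t=\emptyset$.

These losses are biconvex. The maximum in $\phi$ is $3$-Lipschitz in $z$. It is $2$-Lipschitz in $h'$, because for $\|z\|\ge2$ it equals $3(\|z\|-1)$. Hence $\ell_t$ is $5\mu$-Lipschitz in $x$ and $5\epsilon$-Lipschitz in $y$. Equivalently, it is $5\alpha$-Lipschitz in $z$ and $5b$-Lipschitz in $h'$. It is therefore $5a$-Lipschitz in $g$ and $5b$-Lipschitz in $h$.

**The learner's loss.** We claim that every decision satisfies
$$2\phi+\psi_V(x)\ge1.\tag{9}$$
If $\|z\|>2$, then $\phi\ge3$. Otherwise $\|x\|\le2$, and with $\lambda=\max_{v\in V}\langle v,x\rangle$ we have
$$\langle z,h'\rangle=\langle x,y\rangle\le\lambda+2\,\mathrm{dist}(y,\mathrm{conv}\,V).$$
Thus $\phi\ge1-\lambda$. Since $\psi_V(x)\ge2\lambda-1$, this proves (9).

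Each $v\in V$ lies in $S_t$ with probability $\epsilon/(2\mu)$, so $\mu\,\mathbb E\psi_{S_t}(x)\ge\frac\epsilon2\psi_V(x)$ for every fixed $x$. The learner's decision is independent of $S_t$. By (9), its expected loss is at least $\epsilon/2$ at every step.

**The comparator's loss.** The comparator can choose a codeword $v_c$ separately for each epoch. It sets that epoch's block of $g^*$ to $v_c/\sqrt m$ and uses $h'=v_c$ in all of that epoch's tasks, with unused coordinates equal to zero. Then $\|g^*\|=1$ and $\phi=0$, so the loss at step $t$ is $\mu\,\mathbb 1\{v_c\in S_t\}$.

Consider an epoch of length $T'$, and let $N_{i,\sigma}$ count its draws of $(i,\sigma)$. The best codeword has loss
$$\mu\sum_{i=1}^\nu\min\{N_{i,+},N_{i,-}\}=\frac\mu2\sum_{i=1}^\nu\big(N_{i,+}+N_{i,-}-|N_{i,+}-N_{i,-}|\big).$$
By (8) with $s^2=\epsilon T'/(\mu\nu)$, the expectation of this loss is at most
$$\frac{\epsilon T'}2-\frac14\min\big\{\epsilon T',\sqrt{\epsilon\mu\nu T'}\big\}.$$
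Sum over the $m$ epochs, using $T'\ge T/(4m)$, $\nu\ge p/12$ and $\epsilon\mu=ab/\sqrt m$. The expected regret is at least
$$\frac m4\min\left\{\frac{\epsilon T}{4m},\ \sqrt{\frac{ab\,p\,T}{48\,m^{3/2}}}\right\}\ \ge\ \frac1{28}\min\{T\epsilon_j,X_j\}.\qquad∎$$
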